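\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb,tikz}
\smartqed
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\AR}{\forall\mathbb{R}}

\begin{document}
\title{On the complexity of soft power diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A soft power diagram is a classifier for a clustered point set. It trades a geometric margin, shared by all pairs of clusters, against penalties for margin errors. For fixed sites, Borgwardt computes an optimal diagram by a single linear program. For free sites his programs are non-convex, and he solves them locally.

We show that global optimization for free sites is complete for the existential theory of the reals. This holds in the plane, for a positive margin, for clusterings that are fixed points of the $k$-means algorithm, and for the $1$-norm as well as the Euclidean norm. Every nonempty compact real algebraic set defined over $\Q$ occurs as the set of optimal solutions of such an instance.

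Local optimality is just as hard to recognize. It is complete for the universal theory of the reals to decide whether the optimal diagram for the cluster means remains locally optimal once the sites are allowed to move.
\end{abstract}

\section{Introduction}
A clustering of a finite set $X\subset\R^d$ is often only the first step of an analysis. One then wants a decomposition of the whole space that explains the clusters, classifies new points, and exposes the points that fit badly. The soft power diagrams of Borgwardt \cite{b-15} serve all three purposes. They measure every violation as a geometric distance, so that errors in different parts of the diagram can be compared, and a parameter $t$ bounds the number of these errors.

The efficient algorithms in \cite{b-15} require one given site for each cluster. We determine what happens when the sites are to be optimized, too. The problem then becomes as hard as solving an arbitrary system of real polynomial equations, even for planar data without any noise.

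\subsection{Motivation and state of the art}
Consider customers in the plane who are already assigned to $k$ facilities. We would like to draw convex service regions such that almost all customers are well inside their own region. If only the regions matter, there is no reason to tie the sites of the diagram to the facilities. The two programs $(P_{\text{MME}})$ and $(P_{\text{MEP}})$ of \cite{b-15} model this task. Borgwardt runs a local solver that starts from the cluster means. He regards local optimality as essentially the limit of what can be achieved, but gives no lower bound, and he proposes the $1$-norm as a possible regularization.

Non-convexity alone does not settle the matter, because the neighboring problems are tractable on well-separated data. Power diagrams that separate a clustering correspond to balanced least-squares assignments \cite{aha-98} and can be found by linear programming \cite{b-15}. If margin errors are forbidden, the constraints are convex for each fixed nonnegative margin, so the best margin can be approximated by bisection. For $k=2$, the soft model is the extended $\nu$-support vector machine \cite{pwhs-03,btl-15}, which reduces to a convex program whenever its optimal value is positive. Other multiclass models obtain convex programs by changing the objective \cite{cs-01,nyy-20}, or by asking for Pareto optimal geometric margins \cite{thkt-10}. We are not aware of any hardness result for the shared-margin model in fixed dimension or on separable data.

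The class $\ER$ consists of the problems that reduce in polynomial time to the solvability of a system of polynomial equations and inequalities over the reals. It contains NP, and the complements of its problems form the class $\AR$; see \cite{scm-24} for a survey. The closest results to ours are the $\ER$-completeness theorems for training neural networks with a hidden layer \cite{akm-21,bhjmw-23}. In particular, Bertschinger et al.\ \cite{bhjmw-23} store variables in the slopes of piecewise-linear functions on the plane, as we will do. We also follow the established strategy of combining linear equations with one curved constraint \cite{aam-22,ms-21}.

The difficulty in our setting is to find this curved constraint. There is no hidden layer, and prescribing the line between two cells is a linear condition on the diagram. We obtain the curvature from the objective function, which behaves like a sum of ratios of affine functions. Minimizing such sums is known to be NP-hard \cite{m-96}; see also \cite{fj-01}.

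\subsection{Results and outline}
All of our results hold for both programs, for $d=2$, and for clusterings in which every point is strictly closer to the mean of its own cluster than to any other mean. The lower bounds hold for every $\ell_p$-norm.

First, it is $\ER$-complete to decide whether a given positive objective value can be reached (Theorem \ref{thm:global}). So the problem is NP-hard, and it is not in NP unless $\text{NP}=\ER$.

Second, the optimal solutions are {\bf universal} in the spirit of Mn\"ev \cite{m-88}: up to the trivial symmetries, they can form any nonempty compact real algebraic set defined over $\Q$ (Theorem \ref{thm:universal}). This gives unconditional lower bounds. A unique optimum may have exponential algebraic degree, or it may be rational and need exponentially many bits (Corollary \ref{cor:numbers}).

Third, consider the optimum of the linear program that uses the cluster means as sites. It is $\AR$-complete to decide whether this natural starting point is already a local optimum for free sites (Theorem \ref{thm:local}). For comparison, the corresponding question for quadratic programs is coNP-complete \cite{mk-87}.

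In Chapter 2, we recall the model and exhibit a nonnegative sum of six ratios that vanishes precisely on a parabola. Chapter 3 contains the main construction, which turns sums of such functions into planar clusterings. In Chapter 4, we derive the three theorems.

\section{Soft power diagrams and sums of ratios}
We write $|\cdot|$ for the Euclidean norm and $a_+:=\max\{a,0\}$. Margins are normalized by a fixed norm $\|\cdot\|$ with $\|\cdot\|_\infty\leq\|\cdot\|\leq\|\cdot\|_1$. The original model uses $\|\cdot\|=|\cdot|$.

\subsection{The programs}
Let $X=\{x_1,\dots,x_n\}$ be partitioned into clusters $C_1,\dots,C_k$ with distinct means $c_1,\dots,c_k$. A {\bf configuration} is a tuple $f=(f_1,\dots,f_k)$ of affine functions $f_i(x)=s_i^Tx-\gamma_i$. The $s_i$ are its {\bf sites}, and the $i$-th cell of its power diagram is the set on which $f_i$ is maximal. For $s_i\neq s_j$, the signed distance of $x$ from the hyperplane between cells $i$ and $j$ is
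$$d_{ij}(x):=\frac{f_i(x)-f_j(x)}{\|s_i-s_j\|}.$$
For a positive integer $t$, let $\rho:=\frac{t+1/2}{t(t+1)}$, so that $\frac1{t+1}<\rho<\frac1t$. The first program of \cite{b-15} is
$$
\begin{array}{lrcll}
(P_{\text{MME}})&\multicolumn{4}{c}{\max\quad\epsilon-\rho\sum\xi_{jl}}\\
&d_{ij}(x_l)&\geq&\epsilon-\xi_{jl}&\quad(x_l\in C_i,\ j\neq i)\\
&(s_j-s_i)^T(c_j-c_i)&\geq&1&\quad(i<j)\\
&\xi_{jl}&\geq&0&\quad(x_l\in C_i,\ j\neq i).
\end{array}
$$
The second program $(P_{\text{MEP}})$ uses a single slack variable $\xi_l$ for each point, and the objective $\epsilon-\rho\sum\xi_l$. All arguments below apply to both.

We call $f$ {\bf feasible} if it satisfies the second type of constraints; its sites are then distinct. We write $\Theta(f,\epsilon)$ for the objective value with minimal slacks. These slacks depend continuously on $(f,\epsilon)$, so the global and local optima of the program are those of $\Theta$. Two configurations are {\bf equivalent} if they differ by a positive factor and the addition of a common affine function. Equivalent configurations have the same $d_{ij}$.

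\begin{definition}[Voronoi clustering]
A clustering is a {\bf Voronoi clustering} if $|x-c_i|<|x-c_j|$ for all $x\in C_i$ and $j\neq i$.
\end{definition}
Such a clustering is a fixed point of the $k$-means algorithm. Its least-squares thresholds \cite{b-15} with respect to the means are zero.

\subsection{A sum of ratios that vanishes on a parabola}
On the square $B:=[-\frac1{10},\frac1{10}]^2$, consider
$$G(u,v):=\frac1{u+1}-\frac2{u+2}+\frac1{u+3}+\frac{2u+3}{v+3u+2}-\frac{4u+8}{v+4u+3}+\frac{2u+5}{v+5u+6}.$$

\begin{lemma}\label{lem:G}
On $B$, we have $G(u,v)=R(u,v)\,(v-u^2)^2$ for a smooth function $R\geq\frac1{30}$.
\end{lemma}
\begin{proof}
Let $\alpha:=(u+3)(v+3u+2)$ and $\beta:=(u+1)(v+5u+6)$. Then
$$\alpha+\beta=2(u+2)(v+4u+3),\qquad\alpha-\beta=2(v-u^2).$$
The polynomial $\tau:=v+2u^2+12u+11$ can be written in the three ways
\begin{align*}
\tau&=(v+3u+2)+(u+3)(2u+3)\\
&=(v+5u+6)+(u+1)(2u+5)=(v+4u+3)+2(u+2)^2.
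\end{align*}
Hence
$$G=\frac\tau\alpha+\frac\tau\beta-\frac{4\tau}{\alpha+\beta}=\frac{4\tau}{\alpha\beta(\alpha+\beta)}\,(v-u^2)^2.$$
On $B$, we have $0<\alpha,\beta\leq8$ and $\tau\geq9$, so $R\geq\frac{36}{1024}>\frac1{30}$. \qed
\end{proof}

For local optimality, we also need the variant
$$G^-(u,v):=G(u,v)+\frac1{100}\Big(\frac v{1+v}-v\Big)=G(u,v)-\frac{v^2}{100(1+v)}.$$
Both functions vanish at the origin, and so do their gradients.

\begin{definition}[Ratio program]
A {\bf ratio program} consists of functions $G_1,\dots,G_N\in\{G,G^-\}$ and a system of rational affine equations in $y=(u_1,v_1,\dots,u_N,v_N)$. We denote the solution set of the equations by $A$. The objective is $F(y):=\sum_jG_j(u_j,v_j)$ on $A\cap B^N$.
\end{definition}

\subsection{Quadratic systems}\label{sec:quadratic}
Take a system of rational equations of degree at most two in $\omega\in\R^m$. Its {\bf linearization} is the following ratio program, with all $G_j=G$. There are pairs $(u_i,v_i)$ for $i\leq m$ and $(u_{ii'},v_{ii'})$ for $i<i'\leq m$. The equations are $u_{ii'}=u_i+u_{i'}$, together with the given ones after the substitutions
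$$\omega_i\mapsto u_i,\qquad\omega_i^2\mapsto v_i,\qquad\omega_i\omega_{i'}\mapsto\tfrac12(v_{ii'}-v_i-v_{i'}).$$
The solutions $\omega$ correspond bijectively, via $u_i=\omega_i$, to the points of $A$ with $v_j=u_j^2$ for all pairs. Suppose that all solutions satisfy $\|\omega\|_\infty\leq\eta/2$ for some $\eta\leq\frac1{10}$. Then the corresponding points satisfy $\|y\|_\infty\leq\eta$, and by Lemma \ref{lem:G} they are precisely the zeros of $F$ on $A\cap B^N$.

Our reductions start from a standard fact, whose short derivation we include.

\begin{lemma}\label{lem:forms}
It is $\ER$-hard to decide whether a system of rational quadratic forms has a common real zero $\omega\neq0$.
\end{lemma}
\begin{proof}
It is $\ER$-hard to decide whether equations of the types $\omega_i=1$, $\omega_i+\omega_j=\omega_l$ and $\omega_i\omega_j=1$ have a solution with all variables in $[\frac12,2]$ \cite{aam-22}. Replace them by the forms $\omega_0(\omega_i-\omega_0)$, $\omega_0(\omega_i+\omega_j-\omega_l)$ and $\omega_i\omega_j-\omega_0^2$. For each $i\geq1$, add the form $(\omega_i-\frac54\omega_0)^2+(\omega_i')^2-\frac9{16}\omega_0^2$ with a new variable $\omega_i'$. A common zero with $\omega_0=0$ is trivial. For $\omega_0=1$, we recover the original conditions. \qed
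\end{proof}

\section{Clusterings for ratio programs}
We now represent a ratio program by a planar clustering whose diagram is a slightly perturbed grid. The variables are the distances between the sites in consecutive columns, and the coefficients are small displacements of the cell boundaries.

The construction uses $\epsilon_0:=\frac1{100}$ and three further constants: a rational $0<\eta\leq\epsilon_0/2$, a rational $\kappa>0$, and an integer $M$. They are chosen in this order, and none of them depends on the ratio program.

\subsection{Tables}
Our clusters are indexed by {\bf nodes} $z\in4\mathbb{Z}\times2\mathbb{Z}$. A {\bf link} is a pair $e=(z,z')$ of nodes with $z'-z=\lambda_e\nu_e$, where $\lambda_e\in\{2,4\}$ and $\nu_e\in\{(1,0)^T,(0,1)^T\}$. Let $\bar z_e$ be its midpoint, and let
$$\ell_e(x):=\nu_e^T(x-\bar z_e),\qquad\Delta_e:=f_{z'}-f_z.$$
Each link is either a {\bf pin}, which has an {\bf offset} $h_e\in\Q$, or a {\bf slider}.

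\begin{definition}[Fitting and exact configuration]
A configuration is {\bf fitting} if for each pin $e$ there is a {\bf stress} $w_e\in\R$ with $\Delta_e=w_e(\ell_e-h_e)$. It is {\bf exact} if, in addition, all stresses are nonnegative.
\end{definition}
So a pin prescribes the line between two cells. The term stress comes from the Maxwell--Cremona correspondence between stresses and piecewise-linear liftings.

Consider rational linear forms $L_b(p)=\sum_{a=0}^rh_{ba}p_a$, $b=1,\dots,m$, with $r\geq1$ and $\sum_a|h_{ba}|\leq\eta$. Each form is declared to be an {\bf equation} or a {\bf numerator}. A numerator comes with an index $a(b)\geq1$ for which $h_{b,a(b)}=0$.

\begin{definition}[Table]
The {\bf table} of these forms has the nodes $[a,i]:=(4a,4i)$ in columns $-1\leq a\leq r$ and rows $0\leq i\leq2m$. For $0\leq a\leq r$, the links $([a-1,i],[a,i])$ form {\bf gap} $a$. In columns $-1$, $0$ and $r$, the nodes $[a,i-1]$ and $[a,i]$ are linked directly. In the other columns, both are linked to a {\bf spacer} node $(4a,4i-2)$.

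All links are pins of offset $0$, with the following exceptions for each odd row $i=2b-1$.
\begin{enumerate}
\item In row $i$, the link in gap $0$ has offset $\eta$, and the link in gap $a\geq1$ has offset $h_{ba}$. If $L_b$ is a numerator, the link in gap $a(b)$ is a slider instead.
\item The links directly below and above row $i$ have the offsets $-\eta$ and $\eta$ in column $-1$, and the offsets $-h_{b0}$ and $h_{b0}$ in column $r$.
\end{enumerate}
\end{definition}

\begin{figure}
\begin{center}
\begin{tikzpicture}[scale=1.4]
\foreach \i in {0,2} \draw (-1,\i)--(3,\i);
\draw (-1,1)--(1,1) (2,1)--(3,1);
\draw[dashed] (1,1)--(2,1);
\foreach \a in {-1,...,3} {\draw (\a,0)--(\a,2);
  \foreach \i in {0,1,2} \fill (\a,\i) circle (1.6pt);}
\foreach \a in {1,2} \foreach \i in {0.5,1.5}
  \filldraw[fill=white] (\a,\i) circle (1.6pt);
\node[above] at (-0.5,1) {$\eta$};
\node[above] at (0.5,1) {$h_{11}$};
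\node[above] at (2.5,1) {$h_{13}$};
\node[left] at (-1,0.5) {$-\eta$};
\node[left] at (-1,1.5) {$\eta$};
\node[right] at (3,0.5) {$-h_{10}$};
\node[right] at (3,1.5) {$h_{10}$};
\end{tikzpicture}
\end{center}
\caption{The table of one numerator, with $r=3$ and $a(1)=2$. The labels are offsets, the white nodes are spacers, and the dashed link is the slider.}
\label{fig:table}
\end{figure}

Figure \ref{fig:table} shows an example. The next lemma says that a table enforces its equations and displaces the line at each slider by a ratio of linear forms.

\begin{lemma}\label{lem:table}
For a fitting configuration of a table, the first coordinate of $s_{z'}-s_z$ has the same value $p_a$ for all links $(z,z')$ in gap $a$. Each equation satisfies $L_b(p)=0$, and the slider $e$ of a numerator satisfies
\begin{equation}\label{eq:slider}
\Delta_e=p_{a(b)}\ell_e+L_b(p).
\end{equation}
Conversely, every $p$ that satisfies the equations belongs to a fitting configuration, which is unique up to a common affine function. All $\Delta_e$ depend linearly on $p$, with rational coefficients. The stresses are $p_a$ in gap $a$, $p_0$ on the vertical links of length $4$, and within $\frac\eta2\|p\|_\infty$ of $\frac{p_0}2$ at the spacers.
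\end{lemma}
\begin{proof}
All vertical links are pins, so all sites in a column have the same first coordinate. Thus the $p_a$ are well-defined.

Fix an odd row $i=2b-1$, and let $\zeta$ be the second coordinate of $x$ minus $4i$. Set
$$U_a:=f_{[a,i]}-f_{[a,i-1]},\qquad V_a:=f_{[a,i+1]}-f_{[a,i]},$$
and let $E_a:=\Delta_e-p_a\ell_e$ for the link $e$ of row $i$ in gap $a$. Then $E_0=-\eta p_0$, and $E_a=-h_{ba}p_a$ for the other pins of the row. Since rows $i\pm1$ have offsets $0$,
\begin{equation}\label{eq:cycle}
U_a-U_{a-1}=E_a=V_{a-1}-V_a.
\end{equation}
In columns $-1$, $0$ and $r$, the pins give $U_a=w_a(\zeta+2+g_a)$ and $V_a=w_a'(\zeta-2-g_a)$, where $g_{-1}=\eta$, $g_0=0$ and $g_r=h_{b0}$. Comparing coefficients in (\ref{eq:cycle}) for $a=0$ yields $w_{-1}=w_0=w_{-1}'=w_0'=p_0$. Hence $U_a+V_a=2p_0\zeta$ for $a=0$, and by (\ref{eq:cycle}) for all $a$. As $2+g_r\neq0$, this forces $w_r=w_r'=p_0$. Therefore
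$$E_1+\dots+E_r=U_r-U_0=h_{b0}p_0.$$
For an equation, this is $L_b(p)=0$. For a numerator, it is $E_{a(b)}=L_b(p)$, which is (\ref{eq:slider}).

In both cases, $D_a:=E_1+\dots+E_a$ is a signed partial sum of the terms of $L_b(p)$. So $|D_a|\leq\eta\|p\|_\infty$, and
$$U_a=p_0(\zeta+2)+D_a,\qquad V_a=p_0(\zeta-2)-D_a\qquad(0\leq a\leq r).$$
The stresses at a spacer below row $i$ have to satisfy $w(\zeta+3)+w'(\zeta+1)=U_a$. The unique solution is $w,w'=\frac12(p_0\pm D_a)$. Spacers above row $i$ are analogous. Thus $p$ determines all $\Delta_e$, as claimed.

For existence, define $f$ on the even rows by the horizontal differences $p_a\ell_e$ and the differences $2p_0\zeta$ between rows $i-1$ and $i+1$. This is consistent, as the former depend only on $a$ and the latter only on $i$. Then define the odd rows and the spacers by the above formulas. Together with $D_r=h_{b0}p_0$, they show that the conditions of all pins hold. \qed
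\end{proof}

\subsection{The clustering}\label{sec:clustering}
Let a ratio program be given. We use one table of constant size for each $G_j$, and one large table for $A$.

Write $G_j=\sum_{a=5}^{12}\psi_a/\varphi_a$ with rational affine functions $\psi_a,\varphi_a$ of $(u,v)$, where $\varphi_a>0$ on $B$ and $\varphi_a(0,0)=1$. For $G_j=G$, two of the terms are $0/1$. Further, let
$$\varphi_0:=1,\quad\varphi_1:=1+20u,\quad\varphi_2:=1-20u,\quad\varphi_3:=1+20v,\quad\varphi_4:=1-20v.$$
Under the substitution
\begin{equation}\label{eq:read}
u=\frac{p_1-p_0}{20p_0},\qquad v=\frac{p_3-p_0}{20p_0},
\end{equation}
each $p_0\varphi_a$ and $p_0\psi_a$ becomes a linear form in $p_0,p_1,p_3$. The {\bf tower} of $G_j$ is the table with $r=12$, the equations $\kappa(p_a-p_0\varphi_a)$ for $a=2$ and $4\leq a\leq12$, and the numerators $\kappa p_0\psi_a$ with index $a$ for $5\leq a\leq12$. Here $\kappa$ is so small that the coefficient bound $\eta$ holds for both types of towers. A tower has $14$ columns, $37$ rows and eight sliders.

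Place the $N$ towers side by side in $14N$ consecutive columns. Their rows $0$, together with $N-1$ connecting links, form the top row of one more table, the {\bf base}. It has only equations, scaled to meet the coefficient bound. They say that the variables $p_0$ of all towers and the variables of the connecting gaps agree, and that the equations of $A$ hold after substituting (\ref{eq:read}) and multiplying by this common $p_0$.

For any configuration $f$, we read the values $p_a$ of a tower from the first coordinates of the sites in its row $0$. Where $p_0\neq0$, (\ref{eq:read}) defines $(u_j,v_j)$, and we call the resulting vector $y(f)$.

Let $f^*_z(x):=z^Tx-\frac12|z|^2$ be the configuration of the Voronoi diagram of the nodes. By Lemma \ref{lem:table}, each $y\in A$ belongs to a unique fitting configuration $f^y$ that has $p_a=4\varphi_a(u_j,v_j)$ in tower $j$ and agrees with $f^*$ at the lower left node of the base. The map $y\mapsto f^y$ is affine with rational coefficients. Conversely,
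\begin{equation}\label{eq:exact}
\text{if $f$ is exact and $p_0>0$, then $y(f)\in A$ and $f$ is equivalent to $f^{y(f)}$.}
\end{equation}

Next, we place the data. For a pin $e=(z,z')$, let $o_e:=\bar z_e+h_e\nu_e$, and let $\nu_e^\perp$ be the other unit coordinate vector. A {\bf pair at position $\mu$} consists of the two points
$$o_e+\mu\nu_e^\perp-\epsilon_0\nu_e\in C_z,\qquad o_e+\mu\nu_e^\perp+\epsilon_0\nu_e\in C_{z'}.$$
\begin{enumerate}
\item Each pin receives pairs at $\pm\mu_1,\dots,\pm\mu_M$, for distinct rationals $\mu_i\in[\epsilon_0,2\epsilon_0]$. Each slider $e=(z,z')$ receives one point $x_e:=\bar z_e-\frac{\epsilon_0}2\nu_e\in C_z$. These are the {\bf main points}, and the parameter $t$ is their number.
\item One pin receives $t+1$ further pairs, at distinct rational positions in $(0,\epsilon_0)$.
\item Each cluster $C_z$ receives further points within distance $4\epsilon_0$ of $z$ that move its mean to a prescribed point $c_z$. If $0\in A$, we take the sites of $f^0$ as the $c_z$. Otherwise, we take $c_z=z$.
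\end{enumerate}
Step 3 is possible. Indeed, $|c_z-z|\leq2\eta$ by Lemma \ref{lem:table}, since $f^0$ has all $p_a=4$. The $n_z$ earlier points of $C_z$ are within distance $3$ of $c_z$. So they are balanced by $300n_z$ distinct rational points whose mean is a suitable point within $\epsilon_0$ of $c_z$, and we choose them within $\epsilon_0$ of this mean.

The construction takes polynomial time. For a point $x\in C_z$ from step 1 or 2, we call the other end $z'$ of its link its {\bf partner}, and $(\epsilon_0-d_{zz'}(x))_+$ its {\bf loss}. If $f$ is fitting on tower $j$, with $p_0>0$ and $(u_j,v_j)\in B$, then (\ref{eq:slider}) gives $\epsilon_0-d_{zz'}(x_e)=\frac{\epsilon_0}2+L_b(p)/p_{a(b)}$ for each of its sliders. Summing over the eight sliders, we get
\begin{equation}\label{eq:towersum}
\sum_e\big(\epsilon_0-d_{zz'}(x_e)\big)=4\epsilon_0+\kappa\,G_j(u_j,v_j).
\end{equation}
Accordingly, our target value is $\theta:=\epsilon_0-4N\epsilon_0\rho$. As $t\geq8N$, we have $\theta>\epsilon_0/2$.

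\subsection{The intended solutions}
The programs compare each point with all other clusters. We have to check that at $f^y$ only the partners matter. This fixes $\eta$.

\begin{lemma}\label{lem:intended}
For a sufficiently small absolute constant $\eta$, the construction gives a Voronoi clustering. Further, for all $y\in A$ with $\|y\|_\infty\leq\eta$, the configuration $f^y$ is feasible, its diagram separates the clusters strictly, and
$$\Theta(f^y,\epsilon_0)=\theta-\rho\kappa F(y).$$
\end{lemma}
\begin{proof}
All implicit constants in this proof are absolute. Let $x\in C_z$, let $z''\neq z$ be a node, and let $D:=|z-z''|\geq2$. We first show that
\begin{equation}\label{eq:gap}
f^*_z(x)-f^*_{z''}(x)\geq0.08\,D^2\quad\text{unless $z''$ is the partner of $x$.}
\end{equation}
At $z$, the function $f^*_z-f^*_{z''}$ has the value $D^2/2$. Now consider a link of length $\lambda$ from $z$ to a node other than $z''$. Let $\alpha$ and $\beta$ be the coordinates of $z''-z$ along and across this link. At its midpoint, the value is $\frac12(\alpha(\alpha-\lambda)+\beta^2)$. This is at least $D^2/10$ if $4\alpha^2-5\lambda\alpha+4\beta^2\geq0$.

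That inequality is clear for $\alpha\leq0$ and for $\alpha\geq\lambda+2$. Otherwise $0<\alpha\leq\lambda$, and $\beta\neq0$ because no third node lies on a link. For a horizontal link, we then have $\alpha=\lambda=4$ and $|\beta|\geq2$. For a vertical link, we have $|\beta|\geq4$ and $4\alpha^2-5\lambda\alpha\geq-25$. The inequality holds in both cases. As $x$ is within $4\epsilon_0$ of $z$ or of the midpoint of its link, and $D^2/10-4\epsilon_0D\geq0.08D^2$, we obtain (\ref{eq:gap}).

For $f^*$, we have $\Delta_e=\lambda_e\ell_e$ on every link. If $z''$ is the partner of $x$, the left-hand side of (\ref{eq:gap}) is therefore at least $\epsilon_0$, and $D\leq4$. Replacing the nodes by the means changes this left-hand side, which equals $\frac12(|x-z''|^2-|x-z|^2)$, by $O(\eta D)$. So we have a Voronoi clustering for small $\eta$.

For $f^y$, all $p_a$ are $4+O(\eta)$. By Lemma \ref{lem:table}, each $\Delta_e-\lambda_e\ell_e$ has gradient $O(\eta)$, and value $O(\eta)$ at $\bar z_e$. The base is a subdivided grid and the towers have constant height, so $z$ and $z''$ are joined by a path of $O(D)$ links. All of them are within distance $O(D)$ of $x$. Summing along the path gives
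$$(f^y_z-f^y_{z''})(x)=(f^*_z-f^*_{z''})(x)+O(\eta D^2),\qquad s_z-s_{z''}=z-z''+O(\eta D).$$
For small $\eta$, it follows that $(s_z-s_{z''})^T(c_z-c_{z''})=(1+O(\eta))D^2>1$, so $f^y$ is feasible. It also follows from (\ref{eq:gap}) that $d_{zz''}(x)\geq0.07D^2/(2D)>\epsilon_0$ unless $z''$ is the partner of $x$.

All stresses are positive, so each point of a pair has distance exactly $\epsilon_0$ with respect to its partner. A point $x_e$ has distance $\frac{\epsilon_0}2+O(\eta)\in(0,\epsilon_0)$. Thus the separation is strict, and in either program the positive slacks are precisely the terms in (\ref{eq:towersum}). \qed
\end{proof}

\subsection{Bounding all other solutions}
Now let $f$ be any feasible configuration, and let $\Lambda(f)$ be the total loss of the main points. The choice of $t$ and the pairs from step 2 determine the margin.

\begin{lemma}\label{lem:margin}
We have $\Theta(f,\epsilon)\leq\epsilon_0-\rho\Lambda(f)$, and the inequality is strict for $\epsilon\neq\epsilon_0$.
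\end{lemma}
\begin{proof}
For $\epsilon<\epsilon_0$, the slacks of the main points sum to at least $\Lambda(f)-t(\epsilon_0-\epsilon)$, and $\rho t<1$.

Let $\epsilon>\epsilon_0$. For a pin $e=(z,z')$, let $n_e:=(s_{z'}-s_z)/\|s_{z'}-s_z\|$, and note that $n_e^T\nu_e\leq1$. With respect to their partners, the two points of a pair with center $q$ have the distances
\begin{equation}\label{eq:pair}
\epsilon_0\,n_e^T\nu_e\pm d_{z'z}(q).
\end{equation}
So their slacks sum to at least $2(\epsilon-\epsilon_0)$. The total slack is thus at least $\Lambda(f)+2(t+1)(\epsilon-\epsilon_0)$, and $\rho(t+1)>1$. The case $\epsilon=\epsilon_0$ is immediate. \qed
\end{proof}

It remains to show that it never pays to violate a pin in favor of a slider. We measure the violation of a pin by
$$\operatorname{res}_e(f):=|\Delta_e(o_e)|+|(s_{z'}-s_z)^T\nu_e^\perp|+\big((s_z-s_{z'})^T\nu_e\big)_+.$$
These terms are the residuals of a homogeneous linear system that describes the exact configurations. By (\ref{eq:pair}), a pair has loss at least $\epsilon_0(1-n_e^T\nu_e)+|d_{z'z}(q)|$. For the centers $q_\pm$ at positions $\pm\mu$, we have
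$$|d_{z'z}(q_+)|+|d_{z'z}(q_-)|\geq|d_{z'z}(o_e)|+\mu\,|n_e^T\nu_e^\perp|.$$
Hence the main points on $e$ have total loss at least
\begin{equation}\label{eq:pinloss}
M\epsilon_0\,\frac{\operatorname{res}_e(f)}{\|s_{z'}-s_z\|}.
\end{equation}
We combine this with Hoffman's bound \cite{h-52}: for each feasible system of linear equations and inequalities, there is a constant $H$ such that the distance of any point from the solution set is at most $H$ times the sum of its residuals. We apply it to one tower at a time, so that $M$ stays constant however ill-conditioned the equations of $A$ are.

Let $\Pi_j$ and $\Psi_j$ be the total losses of the main points on the pins and on the sliders of tower $j$, respectively.

\begin{lemma}\label{lem:tower}
There is a constant $M$ with the following property. If $f$ is feasible and $\Pi_j\leq1$, then tower $j$ has $p_0>0$ and $(u_j,v_j)\in B$, and
$$\Psi_j+\tfrac12\Pi_j\geq4\epsilon_0+\kappa\,G_j(u_j,v_j).$$
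\end{lemma}
\begin{proof}
Up to translation there are only two towers, so it suffices to find an $M$ for one fixed tower. Restrict $f$ to its nodes. All quantities in the claim are invariant under equivalence. So we may assume that $f_{[0,0]}=0$ and that the coefficient vector of $f$ has length $|f|=1$. Then $\|s_{z'}-s_z\|\leq2$ for all links.

Let $K$ be the polyhedral cone of exact configurations of the tower with $f_{[0,0]}=0$. Neither $K$ nor its Hoffman constant $H$ depends on $M$. By (\ref{eq:pinloss}),
$$\operatorname{dist}(f,K)\leq\frac{2H}{M\epsilon_0}\,\Pi_j.$$
On $K$, we have $p\geq0$ and $p_1+p_2=p_3+p_4=2p_0$. If $p_0=0$, the equations of the tower give $p=0$, and by Lemma \ref{lem:table} the configuration is zero. Thus on $K\setminus\{0\}$ we have $p_0>0$ and $|u|,|v|\leq\frac1{20}$, and $p_5,\dots,p_{12}>0$.

Let $\Phi$ be the left-hand side of (\ref{eq:towersum}) minus its right-hand side, as a function of the configuration. It does not depend on $M$, and it vanishes on the compact set $K':=\{g\in K:\frac12\leq|g|\leq\frac32\}$. On $K'$, all denominators in $\Phi$ are positive and $(u,v)$ lies in the interior of $B$. So there are $0<\delta<\frac12$ and $H'$ such that on each closed ball of radius $\delta$ with center in $K'$, we have $p_0>0$ and $(u,v)\in B$, and $\Phi$ is $H'$-Lipschitz.

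Choose $M\geq\max\{2H/(\epsilon_0\delta),\,4HH'/\epsilon_0\}$. If $\Pi_j\leq1$, the point of $K$ nearest to $f$ is within distance $\delta$ and therefore lies in $K'$. Hence $\Phi(f)\geq-H'\operatorname{dist}(f,K)\geq-\frac12\Pi_j$. The claim follows, since $\Psi_j$ is at least the left-hand side of (\ref{eq:towersum}). \qed
\end{proof}

Let $\Pi(f)$ be the total loss of the main points on all pins, including those of the base. No two towers share a link, so Lemma \ref{lem:margin} gives
\begin{equation}\label{eq:master}
\Theta(f,\epsilon)\leq\theta-\rho\Big(\tfrac12\Pi(f)+\sum_{j=1}^N\big(\Psi_j+\tfrac12\Pi_j-4\epsilon_0\big)\Big),
\end{equation}
with strict inequality for $\epsilon\neq\epsilon_0$. The $j$-th summand is positive if $\Pi_j>1$, and it is at least $\kappa G_j(u_j,v_j)$ otherwise. We can now describe the optimal solutions.

\begin{proposition}\label{prop:main}
Consider a ratio program with all $G_j=G$, such that all zeros of $F$ on $A\cap B^N$ satisfy $\|y\|_\infty\leq\eta$. Then $\Theta(f,\epsilon)\leq\theta$ for all feasible $f$ and all $\epsilon$. Equality holds if and only if $\epsilon=\epsilon_0$ and $f$ is equivalent to $f^y$ for one of these zeros $y$.
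\end{proposition}
\begin{proof}
As $G\geq0$, the bound follows from (\ref{eq:master}). Equality forces $\epsilon=\epsilon_0$ and $\Pi(f)=0$, so $f$ is exact by (\ref{eq:pinloss}). Lemma \ref{lem:tower} then applies to all towers, and gives $p_0>0$, $y(f)\in B^N$ and $F(y(f))=0$. By (\ref{eq:exact}), $f$ has the claimed form. The converse is Lemma \ref{lem:intended}. \qed
\end{proof}

\section{Applications}
In this chapter, `the program' is either $(P_{\text{MME}})$ or $(P_{\text{MEP}})$, for any fixed norm as in Chapter 2. Claims of membership in $\ER$ or $\AR$ refer to the $1$-, $2$- and $\infty$-norm. For these, the constraints can be written as an existential formula of polynomial length, with an auxiliary variable for each $\|s_i-s_j\|$.

\subsection{Global optimality}

\begin{theorem}\label{thm:global}
Given a clustering of $X\subset\Q^2$, $t\in\mathbb{N}$ and a rational $\theta>0$, it is $\ER$-complete to decide whether the program has a feasible solution of value at least $\theta$. Hardness holds even for Voronoi clusterings for which every such solution has margin $\frac1{100}$ and separates the clusters strictly.
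\end{theorem}
\begin{proof}
Membership follows from the remark above. For hardness, take a system of quadratic forms as in Lemma \ref{lem:forms}, and add the equation $|\omega|^2=\eta^2/4$. The new system is solvable if and only if the forms have a common zero $\omega\neq0$. By Section \ref{sec:quadratic}, its linearization satisfies the assumptions of Proposition \ref{prop:main}, and $F$ has a zero if and only if the system is solvable. So for the clustering of Section \ref{sec:clustering}, the value $\theta$ can be reached precisely in this case. The additional properties follow from Proposition \ref{prop:main} and Lemma \ref{lem:intended}. \qed
\end{proof}

The linearization in this proof also shows that it is $\ER$-complete to decide whether a sum of ratios of affine functions, with positive denominators, takes a nonpositive value on a polytope. When the number of ratios is part of the input, this sharpens the NP-hardness in \cite{m-96}.

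\subsection{Universality}
For fixed sites, the optimal solutions form a rational polyhedron. For free sites, they can be as complicated as an algebraic set.

\begin{theorem}\label{thm:universal}
Let $V\subset\R^m$ be a nonempty compact set defined by polynomial equations over $\Q$. Then there are a Voronoi clustering of a set $X\subset\Q^2$ and $t\in\mathbb{N}$ for which the optimal configurations of the program, up to equivalence, form a space homeomorphic to $V$. The homeomorphism is given by polynomials over $\Q$, and its inverse by rational functions over $\Q$ of the sites.
\end{theorem}
\begin{proof}
Introduce a variable for each monomial of the equations and for each of its nonconstant divisors. This gives a system of degree at most two whose solutions are in polynomial bijection with $V$. By compactness, we can scale the variables by a positive rational factor such that all solutions satisfy $\|\omega\|_\infty\leq\eta/2$.

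Apply Proposition \ref{prop:main} to the linearization. The optimal configurations are represented by the $f^y$, where $y$ is a polynomial function of the point of $V$. This point is recovered from any equivalent configuration by (\ref{eq:read}), whose denominators are positive. \qed
\end{proof}

\begin{corollary}\label{cor:numbers}
There are Voronoi clusterings in $\Q^2$ and values of $t$ with each of the following properties.
\begin{enumerate}
\item For a prescribed real algebraic number $\alpha$, an optimum exists, and the coordinates of the sites of every optimum generate a field that contains $\alpha$.
\item The instance has size polynomial in $m$, the optimum is unique up to equivalence, and its sites are not defined over any field of degree less than $3^m$ over $\Q$.
\item The instance has size polynomial in $m$, and the optimum is unique up to equivalence and has a rational representative. Every such representative needs $\Omega(2^m)$ bits.
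\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, let $P$ be the minimal polynomial of $\alpha$, and let $[c-r,c+r]$ be a rational interval that contains $\alpha$ and no other root. Use the equations $P(\omega_1)=0$ and $(\omega_1-c)^2+\omega_2^2=r^2$.

For the second claim, use $\omega_0=2$, $\omega_i'=\omega_i^2$ and $\omega_i\omega_i'=\omega_{i-1}$ for $1\leq i\leq m$. Then $\omega_m=2^{1/3^m}$. For the third, use $\omega_0=\frac12$ and $\omega_i=\omega_{i-1}^2$, so that $\omega_m=2^{-2^m}$. These two systems are quadratic, and the scaling factor $\eta/4$ suffices, so the instances have polynomial size. By (\ref{eq:read}), $\omega_m$ is a fixed rational function of three coordinates of the sites. \qed
\end{proof}

\subsection{Local optimality}
In view of Theorem \ref{thm:global}, a natural procedure is to solve the linear program for the cluster means, and then to improve the sites by small steps. Our last result shows that it is hard to tell whether there is such a step.

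\begin{theorem}\label{thm:local}
It is $\AR$-complete to decide whether a given rational feasible solution of the program is a local optimum. Hardness holds even for a Voronoi clustering in $\Q^2$ and a solution that has the cluster means as sites and is globally optimal for these fixed sites.
\end{theorem}
\begin{proof}
Take quadratic forms $Q_1,Q_2,\dots$ on $\R^m$ as in Lemma \ref{lem:forms}, and linearize the equations $Q_i(\omega)=0$. Add one pair $(u_*,v_*)$ with the function $G^-$, and the equation $u_*=v_1+\dots+v_m$. Then $0\in A$, $F(0)=0$ and $\nabla F(0)=0$.

We first claim that $0$ is a local minimum of $F$ on $A$ if and only if the forms have no common zero $\omega\neq0$. If $\omega$ is such a zero, its small multiples give points of $A$ arbitrarily close to $0$ with $v_j=u_j^2$ for all pairs and $v_*>0$. At these points, $F<0$.

If there is no such zero, then $|\omega|^2=O(\max_i|Q_i(\omega)|)$ by compactness of the sphere; here the implicit constants may depend on the instance. Let $y\in A$, let $\omega:=(u_1,\dots,u_m)$, and let $q$ be the vector of all $q_j:=v_j-u_j^2$, including $q_*$. By the equations of $A$, each $Q_i(\omega)$ equals a linear form in $q$. So $|\omega|^2=O(|q|)$ and $u_*=|\omega|^2+q_1+\dots+q_m=O(|q|)$. For $y$ close to $0$, it follows that $|v_*|=|q_*+u_*^2|\leq\frac32|q|$. By Lemma \ref{lem:G},
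$$F(y)\geq\frac{|q|^2}{30}-\frac{v_*^2}{90}\geq\frac{|q|^2}{30}-\frac{|q|^2}{40}\geq0.$$
This proves the claim.

Now construct the clustering, and consider the solution $(f^0,\epsilon_0)$. It is rational, its sites are the means, and its value is $\theta$. Every configuration with the same sites has $y(f)=0$. As $G_j(0,0)=0$, its value is at most $\theta$ by (\ref{eq:master}). So the solution is optimal for these fixed sites.

If $0$ is not a local minimum of $F$ on $A$, then $(f^0,\epsilon_0)$ is not a local optimum, by Lemma \ref{lem:intended}. Suppose conversely that $F\geq0$ on $A$ near $0$, and let $f$ be feasible and close to $f^0$. Then $\Pi(f)$ is close to $\Pi(f^0)=0$, so (\ref{eq:master}) and Lemma \ref{lem:tower} give
$$\Theta(f,\epsilon)\leq\theta-\rho\big(\tfrac12\Pi(f)+\kappa F(y(f))\big).$$
By (\ref{eq:pinloss}) and Hoffman's bound, now for the whole system of pins, there is an exact $f'$ with $|f-f'|=O(\Pi(f))$. It is also close to $f^0$. So $y(f')\in A$ by (\ref{eq:exact}), and $F(y(f'))\geq0$. The function $g\mapsto F(y(g))$ is smooth near $f^0$, and its gradient vanishes at $f^0$. For $f$ sufficiently close to $f^0$, we therefore have
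$$\kappa F(y(f))\geq\kappa F(y(f'))-\tfrac12\Pi(f)\geq-\tfrac12\Pi(f).$$
Thus $\Theta(f,\epsilon)\leq\theta$, and $(f^0,\epsilon_0)$ is a local optimum. This proves $\AR$-hardness.

Membership follows by a standard argument, cf.\ \cite{bc-09}. Let $I$ be the set of all $r>0$ such that there is a better feasible solution within distance $r$ of the given one. This set is closed upwards, and it is defined by an existential formula whose length $L$ is polynomial in the input size. By quantifier elimination \cite[Theorem 14.16]{bpr-06}, it is also defined by sign conditions on univariate integer polynomials whose coefficients have $2^{\operatorname{poly}(L)}$ bits. If $I$ is nonempty and $\inf I>0$, then $\inf I$ is a root of one of them. By Cauchy's root bound, it exceeds $r_0:=2^{-2^{\operatorname{poly}(L)}}$ for a suitable polynomial. So the given solution fails to be a local optimum if and only if $r_0\in I$. This is an existential sentence of polynomial length, as $r_0$ can be defined by repeated squaring. \qed
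\end{proof}

Our lower bounds concern exact optimization with an unbounded number of clusters. They do not exclude good approximation algorithms for the objective value. Also, Theorem \ref{thm:local} is about a given solution, and it leaves open how hard it is to find some local optimum. Both questions are of interest already for Voronoi clusterings in the plane.

\end{document}
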